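# The Largest Entropy-Balancing Weight Under Strict Overlap: Sharp Bounds for Power and Fourier Series in One Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2022) estimate average treatment effects with an instrument by balancing $K$ functions of the covariates, and their simulations suggest that balancing rules out extreme weights. We find the worst case for entropy balancing with one covariate under strict overlap. Let $\varepsilon$ bound the uniform error with which the sieve approximates the log propensity score. For power series and a beta-type covariate density with shape parameters $b\ge b'\ge1$, the worst uniform error of the population weights is of order $\delta+\delta^{2b}$, where $\delta=\varepsilon K^{b-1/2}$. Under overlap alone, the largest weight has worst-case order $K^{b(2b-1)}$, and the worst-case second moment is bounded if and only if $b\le3/2$. For Fourier series and a uniform covariate, the worst error is of order $\varepsilon\log K$. In that case the largest weight over all propensity scores in $[\eta,1-\eta]$ is asymptotic to $\sqrt{2/\pi}\,(\mu/\eta)\log K$, where $\mu$ is the $(1-\eta)$-expectile of the standard normal law. The largest sample weight and the sample second moment behave in the same way when the sample size exceeds a large enough power of $K$.

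## 1 Introduction

Let $Z$ be a binary instrument, $X$ a covariate, and $f(x)=\mathbb P(Z=1|X=x)$. The estimator of Ai, Huang and Zhang (2022) replaces $1/f$ by a weight that balances a sieve basis $u_K(X)$. We study its entropy version (Hainmueller, 2012). The sample weight $\hat w_K$ and the population weight $w_K^*$ are the functions of the form $\exp\{\lambda^\top u_K(x)\}$ that solve
$$\frac1N\sum_{i=1}^N\{Z_i\hat w_K(X_i)-1\}u_K(X_i)=0,\qquad \mathbb E[\{f(X)w_K^*(X)-1\}u_K(X)]=0. \tag{1.1}$$

Suppose the sieve approximates $\log f$ within $O(K^{-\alpha})$, and let $\zeta(K)=\sup_x\|u_K(x)\|$ for the orthonormalized basis. Lemma 1 in the supplement of Ai et al. (2022) gives
$$\|w_K^*-1/f\|_\infty=O(\zeta(K)K^{-\alpha}), \tag{1.2}$$
under conditions that force the right side to vanish. Their Section S1.1 offers simulation evidence that balancing avoids extreme weights. Two questions follow. How far can (1.2) be improved? And when the true weights are bounded, how large can the balancing weights be?

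The earlier uniform bounds known to us rest on linearization. This is so for exponential families (Barron and Sheu, 1991), series logit (Hirano, Imbens and Ridder, 2003), and calibration (Chan, Yam and Zhang, 2016; Wang and Zubizarreta, 2020). For least squares, $\zeta(K)$ can be replaced by a Lebesgue constant (Belloni et al., 2015). That constant is sensitive to bounded changes of the sampling density (*Beyond Least Squares*, 2026), and orthonormal polynomials for a weight bounded above and below can grow like a power of the degree (Denisov, 2018). These results do not describe (1.1) once the error is of order one.

We answer both questions for power and Fourier series, whether the error is small or large. The upper bounds come from an analytic function whose real part measures the local error and whose imaginary part is essentially bounded by the square root of that error. The lower bounds are explicit constructions. The results concern the entropy link and the instrument weights, not the fitted first stage. Except for Corollary 2, they concern one covariate.

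## 2 Assumptions and Main Results

Fix $\eta\in(0,1/2)$, put $\varepsilon_\eta=\frac12\log\{(1-\eta)/\eta\}$, and let $0<\varepsilon\le\varepsilon_\eta$.

**Assumption 1.** *The function $f$ is measurable and $\eta\le f\le1-\eta$.*

**Assumption 2.** *For some $\lambda\in\mathbb R^K$, $\|\log f+\lambda^\top u_K\|_\infty\le\varepsilon$.*

**Assumption 3.** *One of the following holds.*

*(P) $X$ has density $\omega(x)=\omega_0(x)(1-x)^{b-1}(1+x)^{b'-1}$ on $[-1,1]$, where $b\ge b'\ge1$ and $\omega_0$ is positive and Lipschitz. The basis spans the polynomials of degree at most $n=K-1$.*

*(F) $X$ is uniform on $[-\pi,\pi]$. The basis spans the space $\mathcal T_n$ of real trigonometric polynomials of degree at most $n=(K-1)/2$.*

Let $\mathcal F_K(\varepsilon)$ be the set of $f$ satisfying Assumptions 1 and 2. The class $\mathcal F=\mathcal F_K(\varepsilon_\eta)$ is defined by overlap alone. The weight $w_K^*$ exists and is unique, because $g\mapsto\mathbb E[fe^g-g]$ is strictly convex and coercive on the sieve. Throughout, $K$ is sufficiently large. Unless we say otherwise, this threshold, the constants $c,C$, and those implied by $\asymp$ depend only on $\eta$ and the law of $X$.

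**Theorem 1.** *In case (P), with $\delta=\varepsilon K^{b-1/2}$,*
$$\sup_{f\in\mathcal F_K(\varepsilon)}\|w_K^*-1/f\|_\infty\asymp\delta+\delta^{2b},\qquad \sup_{f\in\mathcal F_K(\varepsilon)}\mathbb E[Zw_K^*(X)^2]\asymp1+(\delta/K)^{2b}.$$
*Both orders are attained by $f=\sqrt{\eta(1-\eta)}\exp(\varepsilon T_K)$, where $T_K$ is the Chebyshev polynomial of degree $K$.*

Under overlap alone, the largest weight can thus be of order $K$ for a uniform covariate. For a Beta$(2,2)$ covariate it can be of order $K^6$, with a second moment of order $K^2$. In contrast, least squares calibration minimizes the second moment, which is then at most $1/\eta$.

**Corollary 1.** *In case (P), let $f\in\mathcal F$ have approximation error $O(K^{-\alpha})$ in Assumption 2, where $\alpha>0$. Then*
$$\|w_K^*-1/f\|_\infty=O\big(K^{b-1/2-\alpha}+K^{2b(b-1/2-\alpha)}\big),\qquad \mathbb E[Zw_K^*(X)^2]=O\big(1+K^{2b(b-3/2-\alpha)}\big).$$
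*One such continuous $f$, not depending on $K$, attains both orders along a subsequence.*

In case (P), $\zeta(K)\asymp K^b$. So where (1.2) applies, it can be improved by exactly the factor $\sqrt K$. Uniform convergence holds throughout the class if and only if $\alpha>b-1/2$.

**Corollary 2.** *Let $X$ be uniform on the unit ball of $\mathbb R^r$, $r\ge2$, and balance all polynomials of total degree at most $k$. For every large $k$, some $f$ satisfying Assumption 1 has $\|w_K^*\|_\infty\ge ck^{r(r-1)/2}$ and $\mathbb E[Zw_K^*(X)^2]\ge ck^{r(r-3)/2}$. The second bound diverges when $r\ge4$.*

Fourier series behave very differently. Let $U_0$ be standard normal. Its $(1-\eta)$-expectile (Newey and Powell, 1987) is the number $\mu>0$ such that $(1-\eta)\mathbb E(U_0-\mu)_+=\eta\,\mathbb E(\mu-U_0)_+$.

**Theorem 2.** *In case (F), the following hold.*

*(a) $\sup_{f\in\mathcal F_K(\varepsilon)}\|w_K^*-1/f\|_\infty\asymp\varepsilon\log K$, and $\sup_{f\in\mathcal F}\mathbb E[Zw_K^*(X)^2]\le C$.*

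*(b) As $K\to\infty$,*
$$\sup_{f\in\mathcal F}\|w_K^*\|_\infty=\{1+o(1)\}\sqrt{\frac2\pi}\;\frac{\mu}{\eta}\,\log K.$$

For $\eta=0.1$, the leading term is about $0.69\log K$ times the bound $1/\eta$ on the true weights.

**Theorem 3.** *Under Assumption 3 and i.i.d. sampling, there is a constant $C_0$ with the following property. Let $N\to\infty$ with $N\ge K^{C_0}$, and let $f\in\mathcal F$ vary arbitrarily with $N$. Then $\hat w_K$ exists with probability tending to one, $\|\log(\hat w_K/w_K^*)\|_\infty=O_p(N^{-1/4})$, and*
$$\frac{\max_iZ_i\hat w_K(X_i)}{\|w_K^*\|_\infty}\xrightarrow{p}1,\qquad \frac{N^{-1}\sum_iZ_i\hat w_K(X_i)^2}{\mathbb E[Zw_K^*(X)^2]}\xrightarrow{p}1.$$

The second moment matters for the treatment effect estimator $\hat\tau$ of Ai et al. (2022). When $Z_i=1$, that estimator gives the outcome $Y_i$ the coefficient $\hat w_K(X_i)/\{N\hat d_K(X_i)\}$, where $\hat d_K$ is the fitted effect of $Z$ on the treatment $D$. If $0<|\hat d_K|\le1$ and $\mathrm{Var}(Y|Z,D,X)\ge c$, then
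$$N\,\mathrm{Var}\big(\hat\tau\,\big|\,\{Z_i,D_i,X_i\}_{i=1}^N\big)\ge cN^{-1}\sum_iZ_i\hat w_K(X_i)^2.$$
By Theorems 1 and 3, this can diverge under strict overlap when $b>3/2$.

## 3 Pointwise Bounds for $w_K^*$

We first fix notation. By Assumption 2, the ratio of the balancing weight to the true weight is
$$q:=fw_K^*=e^{p+h},\qquad p\text{ in the sieve},\quad|h|\le\varepsilon.$$
Every measurable $h$ with $|h|\le\varepsilon$ arises from $f=\sqrt{\eta(1-\eta)}\,e^h\in\mathcal F_K(\varepsilon)$. Also $|w_K^*-1/f|\asymp|q-1|$ and $\mathbb E[Zw_K^*(X)^2]\asymp\mathbb E[q^2]$.

We work on the circle, with $\xi=e^{i\theta}$, and unlabelled integrals are with respect to $d\theta/2\pi$. In case (F), put $v=v_n=1$. In case (P), substitute $x=\cos\theta$ and put
$$v=\omega(\cos\theta)|\sin\theta|,\qquad v_n=\{|\sin(\theta/2)|+1/n\}^{2b-1}\{|\cos(\theta/2)|+1/n\}^{2b'-1}.$$
In this case $p,q,v$ are even and $|v'|\le Cv/|\sin\theta|$. In both cases $\varrho:=v/v_n\le C$, and
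$$\int(q-1)g\,v=0\quad\text{for all }g\in\mathcal T_n. \tag{3.1}$$

Define
$$g^\dagger(\theta)=\max_{0\le j\le2}\ \sup_{|t-\theta|\le2/n}n^{-j}|g^{(j)}(t)|,\qquad \Delta(\theta)=\varepsilon\{v_n(\theta)^{-1/2}+\log n\}.$$
In case (P), let $\nu(\theta)=b$ for $|\theta|<1/n$ and $\nu(\theta)=b'$ for $|\theta-\pi|<1/n$. At all other points, and everywhere in case (F), let $\nu(\theta)=1/2$.

**Proposition 1.** *Under Assumptions 1–3, $\int qp^\dagger v\le C$, and at every $\theta$,*
$$p^\dagger\le C(\Delta+\Delta^2),\qquad q\le C(1+p^\dagger)^\nu,\qquad|q-1|\le C(\Delta+\Delta^{2\nu}).$$

The proposition is deduced from the two lemmas below.

### 3.1 Lemma 1

Call a positive function $m$ *moderate* if $m(\theta)\le C(1+n|\theta-t|)^Cm(t)$ for all $\theta,t$. Sums, products, positive multiples and fixed powers of moderate functions are moderate, and $v_n$ is moderate. For $z$ in the unit disc, write $y=1-|z|$ and $P_z(\theta)=(1-|z|^2)/|\xi-z|^2$. Then $|P_z'|\le2P_z/y$, and $P_z$ is moderate when $y\ge1/n$.

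We use a standard consequence of Poisson summation. For a Schwartz function $\psi$, the kernel $\mathcal K$ with Fourier coefficients $\psi(k/n)$ satisfies
$$|\mathcal K^{(j)}(t)|\le C_{j,M}\,n^{j+1}(1+n|t|)^{-M}\quad\text{for all }j,M\text{ and }|t|\le\pi. \tag{3.2}$$

**Lemma 1.** *For every $\theta$, every moderate $m$, and every $g\in\mathcal T_n$,*
$$\int_{|t-\theta|\le1/n}q\varrho\le C/n, \tag{3.3}$$
$$n^{-1}\sup(g^\dagger m)+\int|g|m+\int q\varrho\,g^\dagger m\le C\int\varrho|g|m. \tag{3.4}$$

*Proof.* A fixed high power of a Fejér kernel gives a nonnegative $J\in\mathcal T_n$ with $J\ge c$ on $[-1/n,1/n]$ and $J(t)\le C(1+n|t|)^{-M}$, where $M$ is as large as we wish. By (3.1),
$$\int qv\,J(\cdot-\theta)=\int v\,J(\cdot-\theta)\le Cv_n(\theta)/n.$$
This proves (3.3).

Take $\psi=1$ on $[-1,1]$, so that $g=\mathcal K*g$. By (3.2),
$$g^\dagger(\theta)m(\theta)\le C\int n(1+n|\theta-t|)^{-2}|g(t)|m(t)\,dt.$$
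Together with (3.3), this bounds the left side of (3.4) by $C\int|g|m$. In particular $|g|m\le Cn\int|g|m$. Hence, for small $c$, the set $\{|\sin\theta|\le c/n\}$ carries at most half of $\int|g|m$. Off this set $\varrho$ is bounded below, and (3.4) follows. □

### 3.2 Lemma 2

Put $\Psi=(q-1)\log q$, $\Psi_\varepsilon=\Psi+\varepsilon^2$ and $\Phi(t)=e^t-1-t$. Since $|\log q-p|\le\varepsilon\le\varepsilon_\eta$, we have the elementary inequalities
$$(q-1)^2\le(q+1)\Psi,\quad|(q-1)h|\le\tfrac12\Psi+C\varepsilon^2,\quad\Phi(p)\le C\Psi_\varepsilon,\quad|p|\le C(\Psi_\varepsilon+\Psi_\varepsilon^{1/2}). \tag{3.5}$$
Write $\langle g\rangle_z=\int g\,vP_z$, and define the positive harmonic functions
$$E(z)=\varepsilon^2+\langle\Psi\rangle_z,\qquad V(z)=\int v_nP_z.$$

By (3.1), $(q-1)v=\mathrm{Re}\{\xi^nB(\xi)\}$ for some $B$ in the Hardy space $H^2$ with $B(0)=0$. Let $A$ be the polynomial with $A(\xi)=\xi^np(\theta)$, and put $G=AB$. Since $\xi^np'(\theta)=i(\xi A'-nA)$, the Poisson formula gives
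$$\mathrm{Re}\,G(z)=\langle(q-1)p\rangle_z,\qquad n\,\mathrm{Im}\,G(z)=\langle(q-1)p'\rangle_z+\mathrm{Im}\{zA'(z)B(z)\}. \tag{3.6}$$
By (3.5), $H:=\mathrm{Re}\,G+C_1\varepsilon^2\asymp E$ for a suitable constant $C_1$. Note that $H(0)=C_1\varepsilon^2$.

**Lemma 2.** *For $y\ge2/n$,*
$$|A'(z)B(z)|\le CE/y,\qquad|\mathrm{Im}\,G(z)|\le C\varepsilon\sqrt{EV}+CE/(ny).$$

*Proof.* Fix $z$, and write $E=E(z)$ and $V=V(z)$. By (3.6),
$$n\,\mathrm{Im}\,G=\mathrm{Im}(zA'B)+\langle\Phi(p)'\rangle_z+\langle(e^h-1)e^pp'\rangle_z,$$
where $\Phi(p)'$ is the derivative of $\Phi\circ p$.

**The first term.** Let $\chi=E/v_n+(E/v_n)^{1/2}$, which is moderate. By (3.5), $\varrho|p|/\chi\le C(1+\Psi_\varepsilon v/E)$. So (3.4) with $m=P_z/\chi$ gives
$$n^{-1}\sup(p^\dagger P_z/\chi)+\int|p|P_z/\chi\le C. \tag{3.7}$$
Also $\int(q+1)\varrho P_z\le C$, by (3.4) with $g=1$. By (3.5) and the Cauchy–Schwarz inequality,
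$$\int|q-1|v\chi P_z\le CE+CE^{1/2}\langle\Psi\rangle_z^{1/2}\le CE. \tag{3.8}$$

The functions $\log|\sin(\theta/2)|$ and $\log|\cos(\theta/2)|$ have bounded mean oscillation, and composition with a 1-Lipschitz function at most doubles the BMO norm. So $\log v_n$, and then $\log\chi$, have BMO norm at most $C$. The outer function $W$ with boundary modulus $\chi$ therefore satisfies $|W'/W|\le C/(1-|\cdot|)$ in the disc (Garnett, 2007, Chapter VI).

Any bounded analytic $F$ satisfies $|F(z)|+y|F'(z)|\le C\int|F|P_z$. Applying this to $A/W$ and using (3.7), we get
$$|A'(z)|\le C|W(z)|/y.$$

Next, let $\psi$ be a Schwartz function that vanishes on $(-\infty,0]$ and equals $2e^{1-t}$ for $t\ge1$. By (3.1), $\xi^nB(e^{-1/n}\xi)=\mathcal K*\{(q-1)v\}$. The point $z'=e^{1/n}z$ is within bounded hyperbolic distance of $z$, so $|W(z')|\asymp|W(z)|$ and $P_{z'}\asymp P_z$. By (3.2) and (3.8),
$$|B(z)W(z)|\le C\int|B(e^{-1/n}\xi)|\chi P_{z'}\le C\int|q-1|v\chi P_z\le CE.$$
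Multiplying the two bounds gives $|A'B|\le CE/y$.

**The second term.** Integration by parts gives
$$\langle\Phi(p)'\rangle_z=-\int\Phi(p)vP_z'-\int\Phi(p)v'P_z.$$
The first integral is $O(E/y)$ by (3.5). The second occurs only in case (P). There $\Phi(p)v'$ is odd, and
$$|P_z(\theta)-P_z(-\theta)|\le Cy^{-1}|\sin\theta|\{P_z(\theta)+P_z(-\theta)\}.$$
Since $|v'\sin\theta|\le Cv$, this integral is also $O(E/y)$.

**The third term.** It suffices to show that $\langle q|p'|\rangle_z\le Cn\sqrt{EV}$. By (3.4) with $m=v_nP_z$, and by (3.5),
$$\langle q\rangle_z\le CV,\qquad\langle qp^\dagger\rangle_z\le C\langle|p|\rangle_z\le C(E+\sqrt{EV}). \tag{3.9}$$
This settles the case $E\le V$.

Suppose $E>V$. In case (P), $p'(0)=p'(\pi)=0$, so $|p'/\sin\theta|\le Cn^2p^\dagger$. In both cases it follows that $|(p'vP_z)'|\le Cn^2p^\dagger vP_z$. Thus
$$\langle e^pp'^2\rangle_z=-\int e^p(p'vP_z)'\le Cn^2\langle qp^\dagger\rangle_z\le Cn^2E.$$
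The Cauchy–Schwarz inequality and $\langle q\rangle_z\le CV$ finish the proof. □

### 3.3 Proof of Proposition 1

Let $y\ge4/n$. Apply the gradient estimate for harmonic functions to $\mathrm{Im}\,G$ on the disc of radius $y/2$ about $z$. By Lemma 2 and Harnack's inequality,
$$|G'(z)|\le Cy^{-1}\{\varepsilon\sqrt{HV}+H/(ny)\}. \tag{3.10}$$
Along the radius $z=(1-y)e^{i\theta}$, this gives
$$|\partial_y\sqrt H|\le C\varepsilon\sqrt V/y+C\sqrt H/(ny^2).$$
Since $v_n$ is Lipschitz uniformly in $n$, we have $V\le v_n(\theta)+C\sqrt y$. Gronwall's inequality, started at $z=0$, yields
$$H((1-y)e^{i\theta})\le C\varepsilon^2\{1+v_n(\theta)\log^2n\}\le Cv_n(\theta)\Delta(\theta)^2,\qquad y\ge4/n. \tag{3.11}$$
At $y=4/n$ we have $P_z(\theta)\asymp n$, so (3.7) gives $p^\dagger(\theta)\le C\chi(\theta)\le C(\Delta+\Delta^2)$. The bound $\int qp^\dagger v\le C$ is (3.9) at $z=0$.

By Taylor's theorem, $p\ge p(\theta)-1$ on an interval $I$ of length $\{2n(1+p^\dagger(\theta))^{1/2}\}^{-1}$ on one side of $\theta$. Moreover, $\int_I\varrho\ge c(n|I|)^{2\nu(\theta)}/n$. Now (3.3) gives $q\le C(1+p^\dagger)^\nu$.

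The bound on $|q-1|$ follows from this inequality when $\Delta\ge1$, and from $|\log q|\le C\Delta$ when $\Delta<1$. □

## 4 Proof of Theorem 1

**Upper bounds.** We have $\Delta\le C\delta$ and $1/2\le\nu\le b$. Proposition 1 therefore gives $|q-1|\le C(\delta+\delta^{2b})$.

For the second moment, the set where $\nu=1/2$ contributes at most $C\int q(1+p^\dagger)v\le C$. By (3.3), the two remaining intervals contribute at most
$$Cn^{-2b}(1+\delta^{2b})+Cn^{-2b'}(1+\delta^{2b'})\le C\{1+(\delta/K)^{2b}\}.$$

**Lower bounds.** Take $h=\varepsilon T_K$, and use the variable $x$. Then $s=\log q$ is a polynomial of degree $K$ with positive leading coefficient. Since $e^s-1$ is $\omega$-orthogonal to all polynomials of lower degree, $s$ has $K$ simple zeros in $(-1,1)$. Let $x_1$ be the largest. On $[x_1,1]$, $s$ is nonnegative, increasing and convex.

The top Fourier coefficient of $s(\cos\theta)$ is $\varepsilon/2$. Jensen's formula gives $\int\log|s(\cos\theta)|\ge\log(\varepsilon/2)$, and Jensen's inequality then gives $\int|s|\omega\,dx\ge c\varepsilon$. Since $|s|\le C(\Psi+\Psi^{1/2})$ and $E(0)\le C\varepsilon^2$, we conclude that $\int\Psi\omega\,dx\asymp\varepsilon^2$.

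We apply (1.1) to two polynomials of degree less than $K$, namely $(1+x)s'-Ks$ and $s/(x-x_1)$. The first choice is the dilation argument behind the Pohozaev identity. We obtain
$$K\int_{-1}^1\Psi\omega\,dx=\int_{-1}^1\Phi(s)'(1+x)\omega\,dx,\qquad\int_{-1}^{x_1}\frac{\Psi\omega}{x_1-x}\,dx=\int_{x_1}^1\frac{\Psi\omega}{x-x_1}\,dx. \tag{4.1}$$
Here $\Phi(s(x_1))=0$, $0\le\Phi(s)\le\Psi$ and $|\{(1+x)\omega\}'|\le C\omega/(1-x)$. Integrating by parts and using the second identity, we find
$$\int_{-1}^{x_1}\Phi(s)'(1+x)\omega\,dx\le C\int_{x_1}^1\frac{\Psi\omega}{x-x_1}\,dx\le C\int_{x_1}^1(q-1)s'\omega\,dx.$$
The last step uses $s/(x-x_1)\le s'$, which follows from convexity. The first identity in (4.1) now gives
$$\int_{x_1}^1(q-1)s'\omega\,dx\ge cK\varepsilon^2.$$

We next localize this integral. Let $x_2=1-L/K^2$ for a large constant $L$, and suppose $x_1<x_2$. For $x\in[x_1,x_2]$ with $x\ge0$, Proposition 1 gives
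$$\Phi(s)\omega\le(q-1)^2\omega\le C\varepsilon^2\{(1-x)^{-1/2}+\log^2K\}.$$
Also $-\omega'\le C\omega/(1-x)$ and $\int\Phi(s)\omega\,dx\le C\varepsilon^2$. Another integration by parts yields
$$\int_{x_1}^{x_2}(q-1)s'\omega\,dx\le C\varepsilon^2(KL^{-1/2}+\log^3K).$$
Fix $L$ large enough. For $I=[\max(x_1,x_2),1]$ and large $K$, we obtain
$$\int_I(q-1)s'\omega\,dx\ge cK\varepsilon^2=c\,\delta^2K^{2-2b}. \tag{4.2}$$

On $I$ we have $s'\le s'(1)=-\partial_\theta^2\,s(\cos\theta)|_{\theta=0}$. Proposition 1 and (3.3) therefore give
$$s'\le CK^2(\delta+\delta^2)\ \text{ on }I,\qquad\int_I(q-1)\omega\,dx\le CK^{-2b}\min\{1,q(1)-1\}. \tag{4.3}$$
Comparing (4.2) with (4.3) shows that $q(1)-1\ge c\min(\delta,1)$.

Now let $\delta\ge1$. By (4.3), for small $c_1$ the set $I'=\{x\in I:s'(x)\ge c_1K^2\delta^2\}$ carries at least half of the integral in (4.2). Hence $\int_{I'}q\omega\,dx\ge cK^{-2b}$. The set $I'$ is an interval ending at $1$, and on it $q(x)\le q(1)\exp\{-c_1K^2\delta^2(1-x)\}$. It follows that
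$$cK^{-2b}\le Cq(1)(K^2\delta^2)^{-b},\qquad\text{that is,}\qquad q(1)\ge c\,\delta^{2b}.$$
Together, the two bounds give $q(1)-1\ge c(\delta+\delta^{2b})$ for all $\delta$.

For large $\delta$ we have $s(1)\ge1$, so $q\ge q(1)/e$ on $[1-1/s'(1),1]$. Thus
$$\mathbb E[q^2]\ge c\,q(1)^2s'(1)^{-b}\ge c(\delta/K)^{2b}.$$
Since also $\mathbb E[q^2]\ge(\mathbb Eq)^2=1$ for every $\delta$, the theorem is proved. □

### 4.1 Proof of Corollaries 1 and 2

The upper bounds in Corollary 1 follow from Theorem 1. For the example, take
$$\log f=\log\sqrt{\eta(1-\eta)}+\sum_jK_j^{-\alpha}T_{K_j},$$
with $K_1$ large and $K_{j+1}\ge2K_j$. This $f$ is continuous, lies in $\mathcal F$, and has approximation error $O(K^{-\alpha})$. At $K=K_j$, the earlier terms lie in the sieve and do not affect $q$. For fixed $K$, the implicit function theorem shows that $q$ depends continuously on $\log f$ in the uniform norm. If the sequence grows fast enough, the later terms therefore reduce each lower bound by at most one half.

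For Corollary 2, take $f$ radial. By uniqueness, $\log w_K^*$ is invariant under orthogonal maps, so it is a polynomial of degree at most $\lfloor k/2\rfloor$ in $1-2\|X\|^2$. This variable falls under case (P) with $b=r/2$ and $b'=1$. Apply Theorem 1 with $\varepsilon=\varepsilon_\eta$. □

## 5 Proof of Theorem 2

Put $\ell=\log n$. We use two lemmas, which are proved in Sections 5.1 and 5.2.

**Lemma 3.** *In case (F), uniformly over $f\in\mathcal F$ and $\theta$, $-(\log w_K^*)''\le\{\mu^2/\pi^2+o(1)\}n^2\ell^2$.*

For the second lemma, fix $\beta\in(0,1/4]$ and put $y_0=n^{\beta-1}$. Call a periodic function of $(\theta,t)$, depending on $n$, *tame* if each derivative $\partial_\theta^j\partial_t^k$, including $j=k=0$, is $O(y_0^{-j}\ell^{C_{jk}})$. In this lemma and in the lower bounds, constants may depend on $\beta$.

**Lemma 4.** *Let $a(\theta)\in[\ell^{-C},\ell^C]$ and $\sigma(\theta,t)\in[1,C]$ be tame. Let $F(\theta,t)$ be $\sigma e^{a\cos t}$, normalized to have mean one in $t$. Suppose that*
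$$\Gamma(e^{i\theta})=a(\theta)\int_{-\pi}^\pi F(\theta,t)e^{-it}\,\frac{dt}{2\pi} \tag{5.1}$$
*for a function $\Gamma$ analytic near the closed unit disc. Let $\phi$ be the conjugate function of $\log a$, and put $a_0=\exp\int\log a$ and $t(\theta)=(n+1)\theta-\phi(\theta)$. If $f\in\mathcal F$ is proportional to $\sigma(\theta,t(\theta))\exp\{a_0\cos(n+1)\theta\}$, then*
$$\int|q-F(\theta,t(\theta))|=O(n^{-3}).$$

**Upper bounds.** The upper bounds in part (a) follow from Proposition 1, since $\nu=1/2$ and $\Delta\asymp\varepsilon\ell$.

For part (b), let $w_K^*$ attain its maximum at $\theta_*$. By Lemma 3,
$$w_K^*(\theta_*+t)\ge\|w_K^*\|_\infty e^{-\kappa_*n^2t^2/2},\qquad\sqrt{\kappa_*}=\{\mu/\pi+o(1)\}\ell.$$
Apply (3.1) to the Fejér kernel of degree $n$ centred at $\theta_*$. This kernel is nonnegative, has mean one, and equals $\{1+o(1)\}n$ within distance $o(1/n)$ of $\theta_*$. Since $f\ge\eta$,
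$$1\ge\{1+o(1)\}\,\eta\,\|w_K^*\|_\infty(2\pi\kappa_*)^{-1/2}.$$
This is the upper bound in (b).

**Solving (5.1).** Let $\Gamma$ be analytic near the closed disc, with tame boundary values and $\mathrm{Re}\,\Gamma\ge\ell^{-C}$. Let $\gamma(\theta)\in[\ell^{-C},C]$ be tame. Put $\sigma_0(u)=\{1+e^{-(u-\mu)/\beta}\}^{-1}$ and $\Lambda=(1+\mathrm{Re}\,\Gamma)^{1/2}$. We look for $\sigma$ in the form
$$\sigma=1+\gamma\Big\{\frac{1+\lambda}2\sigma_0(\Lambda\sin t)+\frac{1-\lambda}2\sigma_0(-\Lambda\sin t)\Big\},\qquad|\lambda(\theta)|\le1.$$
Let $\mathbb E_+$ denote expectation over $t$ under the density proportional to $\{1+\gamma\sigma_0(\Lambda\sin t)\}e^{a\cos t}$. By reflection, (5.1) becomes
$$\mathrm{Re}\,\Gamma=a\,\mathbb E_+\cos t,\qquad\mathrm{Im}\,\Gamma=-\lambda\,a\,\mathbb E_+\sin t.$$

The function $\mathbb E_+\cos t$ vanishes at $a=0$, and its derivative in $a$ is the variance of $\cos t$. It is thus increasing and of order $\min(a,1)$. So the first equation determines $a$, with
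$$a\ge\mathrm{Re}\,\Gamma,\qquad a\asymp(\mathrm{Re}\,\Gamma)^{1/2}+\mathrm{Re}\,\Gamma,\qquad a_0\le\int a\le C\{|\Gamma(0)|^{1/2}+|\Gamma(0)|\}. \tag{5.2}$$
The second equation then determines $\lambda$. The function $\sigma_0$ is strictly increasing, and the event $\{1/2\le\Lambda\sin t\le1\}$ has probability at least $c$. This gives the first of the following relations. Laplace's method gives the second, for fixed $\gamma$ as $\mathrm{Re}\,\Gamma\to\infty$:
$$\frac{a\,\mathbb E_+\sin t}{(\mathrm{Re}\,\Gamma)^{1/2}}\ge c\gamma,\qquad\frac{a\,\mathbb E_+\sin t}{(\mathrm{Re}\,\Gamma)^{1/2}}\to\mu_\gamma:=\frac{\mathbb E[U_0\{1+\gamma\sigma_0(U_0)\}]}{\mathbb E[1+\gamma\sigma_0(U_0)]}. \tag{5.3}$$
Implicit differentiation shows that $a$ and $\lambda$ are tame, because every denominator is at least $\ell^{-C}$. Only the condition $|\lambda|\le1$ remains to be checked.

We take $\Gamma=S^2$, with $\mathrm{Im}\,S$ bounded and $\mathrm{Re}\,S\ge2|\mathrm{Im}\,S|$. Then
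$$\frac{|\mathrm{Im}\,\Gamma|}{(\mathrm{Re}\,\Gamma)^{1/2}}\le3|\mathrm{Im}\,S|, \tag{5.4}$$
and the factor $3$ may be replaced by $2+o(1)$ as $\mathrm{Re}\,S\to\infty$. We build $S$ from the functions $\mathcal L_y(z)=\log\{3/(1+y-z)\}$, $0<y\le1$. On the circle, $\mathrm{Re}\,\mathcal L_y\ge0$ and $|\mathrm{Im}\,\mathcal L_y|\le\min(\pi/2,|\theta|/y)$.

One more observation serves both lower bounds. The function $\phi$ is tame (see Section 5.2), so $t'(\theta)\sim n$. For each fixed $c_3>0$, the set $\{|\theta|\le c_3y_0\}$ therefore contains an interval of length $1/(n\ell^2)$ on which $t(\theta)$ is within $\ell^{-2}$ of $2\pi\mathbb Z$. By Lemma 4, at some point of that interval,
$$q\ge(1+\gamma)^{-1}e^{-a\ell^{-4}}\,e^a/I_0(a)-O(n^{-1}), \tag{5.5}$$
where $I_0(a)=\int e^{a\cos\theta}$. We have $e^a/I_0(a)\ge1+c\min(a,\sqrt a)$, and $e^a/I_0(a)\sim\sqrt{2\pi a}$ as $a\to\infty$.

**Lower bound in (a).** First let $\varepsilon\ge\ell^{-3}$. Take $\beta=1/4$, $\gamma=\varepsilon/2$ and $S=c_1\varepsilon(4+\mathcal L_{y_0})$. For small $c_1$, (5.2)–(5.4) give $|\lambda|\le1$ and $a_0\le\varepsilon/2$. Thus $h=\log\sigma(\theta,t(\theta))+a_0\cos(n+1)\theta$ satisfies $|h|\le\varepsilon$. For $|\theta|\le y_0$ we have $\min(a,\sqrt a)\asymp\varepsilon\ell$, so (5.5) gives $\sup(q-1)\ge c\varepsilon\ell$.

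Now let $\varepsilon<\ell^{-3}$. Proposition 1 gives $q-1=p+h+O(\varepsilon^2\ell^2)$. The Fourier partial sum operator $\Pi_n$ annihilates $q-1$, and its norm on continuous functions is of order $\ell$. Hence $q-1=h-\Pi_nh+O(\varepsilon)$. Choose a continuous $h$ with $|h|\le\varepsilon$ and $\|\Pi_nh\|_\infty\ge c\varepsilon\ell$.

**Lower bound in (b).** Let $\beta$ be small, and define $\gamma_1$ by $1+\gamma_1=e^{-2\beta}(1-\eta)/\eta$. By the definition of the expectile, $\mu_{\gamma_1}\to\mu$ as $\beta\to0$. Put $y_1=n^{-\beta}$ and
$$S=c_1(4+\mathcal L_{y_0})+c_2(\mathcal L_{y_0}-\mathcal L_{y_1}),\qquad c_2=(1-\beta)\mu_{\gamma_1}/\pi.$$
The difference $\mathcal L_{y_0}-\mathcal L_{y_1}$ has nonnegative real part, and its imaginary part is at most $\pi/2$ in absolute value. Choose a tame $\gamma\in[\beta,\gamma_1]$ that equals $\beta$ for $|\theta|\le c_3y_0$ and $\gamma_1$ for $|\theta|\ge2c_3y_0$. For small $c_1,c_3$ and large $n$, (5.3) and (5.4) give $|\lambda|\le1$ in each of three ranges.

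- If $|\theta|\ge n^{-\beta/2}$, then $\mathcal L_{y_0}-\mathcal L_{y_1}=o(1)$, so $|\mathrm{Im}\,S|\le2c_1$ and $\mathrm{Re}\,S\ge4c_1$.
- If $2c_3y_0\le|\theta|<n^{-\beta/2}$, then $\mathrm{Re}\,S\to\infty$ and $2|\mathrm{Im}\,S|\le\pi(c_1+c_2)<\mu_{\gamma_1}$.
- If $|\theta|<2c_3y_0$, then $\mathrm{Re}\,S\to\infty$ and $|\mathrm{Im}\,S|\le Cc_3$.

Since $S(0)\le6c_1+o(1)$, (5.2) gives $a_0\le\beta$ for small $c_1$. Therefore
$$f=\eta e^\beta\,\sigma(\theta,t(\theta))\exp\{a_0\cos(n+1)\theta\}$$
belongs to $\mathcal F$. For $|\theta|\le c_3y_0$, we have $\sqrt a\ge\{c_2(1-2\beta)-o(1)\}\ell$ and $f\le\eta e^{2\beta}(1+\beta)$. Since $w_K^*=q/f$, (5.5) gives
$$\liminf_{n\to\infty}\frac{\|w_K^*\|_\infty}{\ell}\ge\frac{\sqrt{2\pi}\,c_2(1-2\beta)}{\eta\,e^{2\beta}(1+\beta)^2}.$$
Letting $\beta\to0$ completes the proof. □

### 5.1 Proof of Lemma 3

Take $\varepsilon=\varepsilon_\eta$ and $h=\log\{f/\sqrt{\eta(1-\eta)}\}$, so that $w_K^*$ is a constant multiple of $e^p$. By Proposition 1, $\|p\|_\infty\le C\ell^2$ and $M:=\max p=O(\log\ell)$. Put $y=\ell^{3/2}/n$ and $z=(1-y)e^{i\theta_0}$. Then $|z|^n$ is smaller than every negative power of $\ell$. All estimates below are uniform in $\theta_0$ and $f$.

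**Step 1: the curvature of $p$.** Let $s=M-p\ge0$. We have $\int qP_z=1+\mathrm{Re}(z^nB)$. The function $1+z^nB$ has positive real part, so Schwarz's lemma applied to $z^nB/(2+z^nB)$ gives
$$|B(z)|\le2/(1-|z|^n).$$
Since $0\le qs\le Mq+C$, (3.6) yields
$$\int sP_z=\mathrm{Re}\,G(z)+O(\log\ell).$$

By the Fejér–Riesz theorem, $s=|Q(\xi)|^2$ for a polynomial $Q$ of degree at most $n$. Let $Q^*$ be the polynomial equal to $\xi^n\overline Q$ on the circle. Then $A(z)=Mz^n-Q(z)Q^*(z)$, and so
$$\mathrm{Re}\,G(z)\le2|Q(z)Q^*(z)|+o(1)\le R+o(1),\qquad R:=|Q(z)|^2+|Q^*(z)|^2.$$
Put $Q_0(\xi)=Q(z)+\overline{Q^*(z)}\,\xi^n$ and $Q_1=Q-Q_0$. Expanding the square gives
$$\int|Q_1|^2P_z=\int sP_z-R+o(1).$$
It follows that $\int|Q_1|^2P_z=O(\log\ell)$ and $R\le H(z)+O(\log\ell)$.

Let $z'=(1-1/n)e^{i\theta_0}$, so that $P_{z'}\le C\ell^{3/2}P_z$. Apply (3.4), with $m=P_{z'}$, to the real and imaginary parts of $Q_1$. This gives
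$$Q_1^\dagger(\theta_0)\le C(\ell^{3/2}\log\ell)^{1/2}=o(\ell).$$
Also $Q_0^\dagger\le C\ell$, and $(|Q_0|^2)''/n^2+|Q_0|^2=R$ identically. Hence $s''/n^2+s=R+o(\ell^2)$ at $\theta_0$. Since $s\ge0$,
$$-p''(\theta_0)/n^2\le H(z)+o(\ell^2).$$

Fix a small $\beta>0$, and put $\kappa(\theta)=H((1-y)e^{i\theta})+\beta\ell^2$. By the last display, (3.10) and (3.11), for large $n$,
$$-p''\le n^2\kappa,\qquad\beta\ell^2\le\kappa\le C\ell^2,\qquad|\kappa'|\le C\ell/y. \tag{5.6}$$

**Step 2: comparison with a normal law.** We use the method of Stein (1986). Let $\varphi(u)=(1-\eta)(u-\mu)_+-\eta(\mu-u)_+$. This function is convex and Lipschitz, with $\mathbb E\varphi(U_0)=0$. Moreover $f\cdot(u-\mu)\le\varphi(u)$ by Assumption 1. Define
$$\psi(u)=\int_0^1\mathbb E\varphi'\big(tu+\sqrt{1-t^2}\,U_0\big)\,dt.$$
Then $|\psi|\le1$ and $0\le\psi'\le C$. Differentiating $\mathbb E\varphi(tu+\sqrt{1-t^2}\,U_0)$ in $t$ shows that $u\psi(u)-\psi'(u)=\varphi(u)$.

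Put $\kappa_0=\kappa(\theta_0)$ and $U=\pm p'/(n\sqrt{\kappa_0})$, with either sign. Since $(w_K^*)'=p'w_K^*$, integration by parts gives
$$\int q(U-\mu)P_z\le\int w_K^*\varphi(U)P_z=\int w_K^*\psi'(U)\Big(\frac{-p''}{n^2\kappa_0}-1\Big)P_z+O\Big(\frac1{ny\sqrt{\kappa_0}}\Big).$$
By (5.6), the right side is at most $C\int q\,|\kappa/\kappa_0-1|P_z+o(1)$, and
$$|\kappa/\kappa_0-1|\le C_\beta\min\{1,(y+|\theta-\theta_0|)/(y\ell)\}.$$
This majorant is moderate, and its integral against $P_z$ is $o(1)$. By (3.4) with $g=1$, we conclude that $\int q(U-\mu)P_z\le o(1)$. Since $\int qP_z=1+o(1)$,
$$\Big|n^{-1}\int qp'P_z\Big|\le\{\mu+o(1)\}\sqrt{\kappa_0}.$$
Both $n^{-1}\int p'P_z$ and $n^{-1}A'(z)B(z)$ are $O(\ell^2/(ny))=o(\ell)$, by integration by parts and Lemma 2 respectively. So (3.6) gives
$$|\mathrm{Im}\,G(z)|\le\{\mu+o(1)\}\sqrt{\kappa_0}. \tag{5.7}$$

**Step 3: growth in a strip.** The function $G+C_1\varepsilon^2+\beta\ell^2$ has positive real part. Let $S$ be its principal square root. On $|z|=1-y$ we have $\mathrm{Re}\,S\ge\sqrt\kappa$ and $2\,\mathrm{Re}\,S\;\mathrm{Im}\,S=\mathrm{Im}\,G$. By (5.7) and the maximum principle, $|\mathrm{Im}\,S|\le\mu/2+o(1)$ on $|z|\le1-y$. Schwarz's lemma for a strip gives
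$$|S(z)-S(0)|\le\Big\{\frac\mu\pi+o(1)\Big\}\log\frac{1-y+|z|}{1-y-|z|}.$$
Thus $|S|\le\{\mu/\pi+\sqrt\beta+o(1)\}\ell$ on $|z|=1-2y$. By (3.10), $G$ changes by $O(\ell)$ between the radii $1-2y$ and $1-y$. Hence $\sqrt\kappa\le\{\mu/\pi+\sqrt\beta+o(1)\}\ell$. Since $\beta$ is arbitrary, the lemma follows from (5.6). □

### 5.2 Proof of Lemma 4

The conjugate function $\tilde g$ of a smooth function $g$ satisfies $\|\tilde g\|_\infty\le C(\ell\|g\|_\infty+y_0\|g'\|_\infty)$. So $\phi$ is tame. Dividing the numerator and the normalizing constant of $F$ by $e^a$ shows that $F$ and the logarithm of its normalizing constant are tame. The function $A_0=ae^{i\phi}$ extends analytically to the disc, has no zeros there, and satisfies $A_0(0)=a_0$.

Put $q^\circ(\theta)=F(\theta,t(\theta))$. Expanding $F$ in a Fourier series in $t$ gives
$$q^\circ-1=\sum_{k\ne0}F_k(\theta)e^{-ik\phi(\theta)}\xi^{k(n+1)}.$$
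By (5.1), the term $k=1$ equals $\xi^{n+1}\Gamma/A_0$. It is orthogonal to $\mathcal T_n$, and so is its conjugate, the term $k=-1$.

For $|k|\ge2$, the frequency $k(n+1)$ is at distance more than $n$ from $[-n,n]$. The $j$th derivative of $F_ke^{-ik\phi}$ is $O(k^{-2}y_0^{-j}\ell^{C_j})$, and $ny_0=n^\beta$. Repeated integration by parts therefore gives
$$\Big|\int(q^\circ-1)g\Big|\le Cn^{-8}\|g\|_\infty\quad\text{for all }g\in\mathcal T_n.$$

Next,
$$a\cos t(\theta)-a_0\cos(n+1)\theta=\mathrm{Re}\{\xi^{n+1}(\overline{A_0}-a_0)\}.$$
The expression in braces has no frequency above $n$. By tameness, its frequencies below $-n$ contribute $O(n^{-8})$ uniformly. Likewise, the logarithm of the normalizing constant is within $O(n^{-8})$ of $\mathcal T_n$. Consequently $\log(q/q^\circ)=g+O(n^{-8})$ for some $g\in\mathcal T_n$, and $\|g\|_\infty\le\ell^C$ by Proposition 1. Using (3.1),
$$\int(q-q^\circ)\log(q/q^\circ)=\int(1-q^\circ)g+O(n^{-8})=O(n^{-7}).$$
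Finally, $(q-q^\circ)^2\le(q+q^\circ)(q-q^\circ)\log(q/q^\circ)$, and the Cauchy–Schwarz inequality gives the lemma. □

## 6 Proof of Theorem 3

By Proposition 1, $w_K^*$ and $|\log w_K^*|$ are at most $K^C$. By (3.4), so is $\zeta(K)$. We first show that
$$\mathbb E[qg^2]\ge K^{-C}\|g\|_\infty^2\quad\text{for all }g\text{ in the sieve.} \tag{6.1}$$

Let $\|g\|_\infty=|g(\theta_0)|=1$. With $J$ as in Lemma 1,
$$\int qv\,J(\cdot-\theta_0)=\int v\,J(\cdot-\theta_0)\ge cv_n(\theta_0)/n.$$
By (3.3), for a large constant $L$ the set $\{|\theta-\theta_0|>L/n\}$ carries at most half of the first integral. Hence $\int_{|\theta-\theta_0|\le L/n}q\varrho\ge c/n$.

The entire function $t\mapsto g(\theta_0+t/n)$ has modulus one at $0$ and modulus at most $e^{|t|}$ everywhere. For such functions, Cartan's minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11) gives a constant $C_L$ such that
$$\big|\{t\in[-L,L]:|g(\theta_0+t/n)|<s^{C_L}\}\big|\le s\qquad(0<s<1/2).$$
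Since $q\le K^C$, we can take $s$ to be a negative power of $K$ for which this set carries at most half of the mass found above. This proves (6.1).

The function $\log(\hat w_K/w_K^*)$ is the minimizer over the sieve of the convex criterion
$$g\mapsto N^{-1}\sum_i\{Z_iw_K^*(X_i)e^{g(X_i)}-g(X_i)\}.$$
Use orthonormal coordinates. By Chebyshev's inequality, the gradient at $0$ is $O_p(K^CN^{-1/2})$, and so is the difference between the Hessian at $0$ and its expectation. By (6.1), for large $C_0$ the Hessian has smallest eigenvalue at least $K^{-C}$ throughout $\{\|g\|_\infty\le1\}$, with probability tending to one. By convexity, the minimizer then exists with probability tending to one, and its uniform norm is $O_p(K^CN^{-1/2})=O_p(N^{-1/4})$.

The claim about second moments follows from Chebyshev's inequality, since $w_K^*\le K^C$ and $\mathbb E[Zw_K^*(X)^2]\ge1$.

For the largest weight, Bernstein's inequality shows that $\log w_K^*$ is $K^C$-Lipschitz in $\theta$. For small $c$ and large $C_0$, the set where $w_K^*\ge(1-N^{-c})\|w_K^*\|_\infty$ therefore has probability at least $N^{-1/2}$. With probability tending to one, it contains an observation with $Z_i=1$. □
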